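\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\HS}{\mathrm{HS}}

\title{Randomized low-rank methods of optimal order\\ for state-transfer control of Lindblad equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank methods for the optimal control of Lindblad equations are usually justified by the closeness of the state and the adjoint to matrices of small rank. For a noisy register, this can require a rank that is exponential in the number of qubits. It is shown that state-transfer problems need no such property. For initial and target density matrices of rank at most $r$, a randomized method is constructed that propagates $O(r)$ vectors forward and backward. It approximates the time-discrete fidelity, and the Pontryagin switching function at every time step, without bias and with root-mean-square error $O(r^{-2})$. For Hermitian jump operators, a second-order splitting and $r$ divisible by six, the two errors are at most $9r^{-2}$ and $18\|H_1\|r^{-2}$, where $H_1$ is the control Hamiltonian. These bounds do not depend on the dimension, the number and strength of the noise channels, the drift, the control, the horizon or the step size. For arbitrary jump operators they hold with a factor that is exponential in the integrated noise strength. Lower bounds in the matrix-vector query model show that, for estimates uniform in the dimension and the number of channels, the exponent two is optimal and deterministic methods are limited to the exponent one. A stationarity estimate for the resulting sequential quadratic Hamiltonian method is also given for Hermitian jump operators.
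\end{abstract}

\section{Introduction}

A Markovian open quantum system with an $m$-dimensional Hilbert space is described by a density matrix $\rho(t)$ that obeys the Lindblad equation \citep{GKS,Lindblad}. Algorithms for its optimal control, such as the sequential quadratic Hamiltonian (SQH) method \citep{BB}, compute $\rho(t)$ and an adjoint matrix $q(t)$ in every iteration. Both have $m^2$ entries, and $m$ grows exponentially with the number of subsystems. It is therefore desirable to work with a few vectors of length $m$, and to know how many are needed.

Low-rank integrators replace $\rho$ by a product $XX^\dagger$ in which $X$ has $r$ columns \citep{LR,MJB,AC}. \citet{CB}, whose paper is the starting point of this one, develop such integrators for both equations, combine them with the SQH method, and bound the trace-norm errors in terms of the compression tolerances. Low-rank adjoint gradients are also studied by \citet{GS} and, for general matrix differential equations, by \citet{CV}. All these methods are efficient when the matrices involved have rapidly decaying spectra. This can fail in practice \citep{OJSB}, and it fails for the simplest register. If $K$ qubits start in $|+\rangle^{\otimes K}$ and dephase under $\sigma_z$ at rate $\gamma$, the largest eigenvalue of $\rho(T)$ is $\theta^K$ with $\theta=(1+e^{-2\gamma T})/2$. Every matrix of rank $r$ is then at trace-norm distance at least $1-r\theta^K$ from $\rho(T)$.

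The established alternative is to average $r$ independent quantum trajectories \citep{DCM}. This needs no spectral decay, but its error is of order $r^{-1/2}$. \citet{GJ} use forward and backward trajectories in Krotov's method. \citet{LRR} use a low-rank model as a control variate, which lowers the variance by a factor that depends on the quality of that model; see also \citet{CL}.

The present work determines the best worst-case accuracy of order-$r$ methods for state-transfer problems. The fidelity and the switching function depend on $\rho$ and $q$ only through the product $\rho q$, and this product turns out to be much easier to approximate than its factors. For initial and target density matrices of rank at most $r$, we construct random matrices $P_n$ of rank at most $3r$ such that, at every stage $n$ of the time-discrete problem,
\begin{equation}\label{eq:intro}
\E P_n=\rho_nq_n,\qquad
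\Bigl(\E\bigl|\Tr\bigl(B(P_n-\rho_nq_n)\bigr)\bigr|^2\Bigr)^{1/2}\le\frac{9e^{3\Gamma}}{r^2}\,\|B\|
\quad\text{for all }B\in\C^{m\times m}.
\end{equation}
Here $\|B\|$ is the operator norm, and nothing is assumed about the spectra at intermediate times. If the jump operators are Hermitian, a second-order splitting gives $\Gamma=0$ for every $r$ divisible by six. This covers dephasing, depolarizing and Pauli noise, and the model used in all experiments of \citet{CB}. For example, $r=96$ then guarantees a root-mean-square error below $10^{-3}$ in the time-discrete fidelity, for every register and every horizon. For arbitrary jump operators, $\Gamma$ is at most twice the integrated noise strength. The estimate also applies to the exponential midpoint scheme of \citet{CB}.

The estimate is sharp among bounds that are uniform in the dimension and the number of channels. An algorithm that applies the Hamiltonian or its exponential to $M$ vectors has worst-case error at least $cM^{-2}$, and at least $cM^{-1}$ if it is deterministic. Exponential growth in $\Gamma$ is unavoidable in the class of time-discrete evolutions considered. For autonomous equations with generators of bounded size and pure end states, it follows that computing the fidelity to accuracy $\epsilon$ takes $\epsilon^{-1/2+o(1)}$ such products with randomization and $\epsilon^{-1+o(1)}$ without.

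Several ideas are borrowed. The deterministic compression is the Frequent Directions step \citep{Liberty,GLPW}. Treating a dominant part exactly and sampling the remainder is the principle of Hutch++ \citep{MMMW}, which estimates the trace of one positive semidefinite matrix with relative error $O(1/r)$. Correcting a functional with an approximate adjoint is classical \citep{PG}, and bidirectional estimators are known for Markov chains \citep{BL}. Two further steps lead to \eqref{eq:intro}. The first is a covariance bound of order $r^{-3}$ for the sampled remainder, which is uniform in time for Hermitian jump operators. The second is a coupling of the two sweeps that gains another factor $r^{-1/2}$ in the error at all stages simultaneously.

Section~\ref{sec:problem} states the control problem, and Section~\ref{sec:schemes} defines the propagators. Their errors are analysed in Sections~\ref{sec:forward} and~\ref{sec:coupled}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:sqh} treats the SQH iteration. Conclusions close the paper.

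\section{Controlled Lindblad dynamics and optimal control}\label{sec:problem}

We write $\|\cdot\|$ for the operator norm, $\langle A,B\rangle=\Tr(A^\dagger B)$ for the Frobenius product and $\|\cdot\|_F$ for its norm. The set of $m\times m$ density matrices is $\mathcal D_m$. For a complex random variable $z$, let $\|z\|_\rms=(\E|z|^2)^{1/2}$ and $\Var z=\E|z-\E z|^2$.

The state equation is $\dot\rho=\mathcal L_{u(t)}(\rho)$, $\rho(0)=\rho_0\in\mathcal D_m$, where
\begin{equation}\label{eq:lindblad}
\mathcal L_v(\rho)=-\ii[H_0+vH_1,\rho]+\sum_{k=1}^K\gamma_k\Bigl(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Bigr),
\qquad \bar\gamma:=\sum_{k=1}^K\gamma_k\|L_k\|^2,
\end{equation}
with Hermitian $H_0,H_1$ and $\gamma_k\ge0$. For a target $Q\in\mathcal D_m$, the state-transfer problem is to minimize
\[
J(u)=-F(u)+\int_0^T\ell(u(t))\,dt,\qquad F(u)=\Tr(Q\rho(T)),
\]
over controls with values in a nonempty compact set $U_{\rm ad}\subset\mathbb R$. The cost $\ell:U_{\rm ad}\to\mathbb R$ is lower semicontinuous. We call $F$ the fidelity, as is customary for a pure target. Quadratic tracking is treated in Remark~\ref{rem:tracking}.

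Let $q$ solve $-\dot q=\mathcal L_{u(t)}^*(q)$ with $q(T)=Q$. This is the adjoint of \citet{CB} with the opposite sign, so that $q\succeq0$. The Pontryagin condition requires $u(t)$ to minimize $\ell(v)+v\zeta(t)$ over $U_{\rm ad}$, where the switching function $\zeta=\ii\Tr(q[H_1,\rho])$ is the $L^2$ gradient of $-F$. Since $\Tr(\rho q)$ is constant in time,
\begin{equation}\label{eq:product}
F(u)=\Tr\bigl(\rho(t)q(t)\bigr),\qquad \zeta(t)=-2\operatorname{Im}\Tr\bigl(H_1\rho(t)q(t)\bigr).
\end{equation}

\section{Propagation of the optimality system}\label{sec:schemes}

\subsection{Full-rank propagators}

Fix an integer $r\ge2$. A \emph{chain} is a sequence of maps
\[
\Phi_n(\rho)=\sum_{j=0}^{s_n}V_{n,j}\,\rho\,V_{n,j}^\dagger,\qquad n=1,\dots,N.
\]
It defines $\rho_n=\Phi_n(\rho_{n-1})$ and $q_{n-1}=\Phi_n^*(q_n)$, $q_N=Q$, where $\Phi_n^*(q)=\sum_jV_{n,j}^\dagger qV_{n,j}$. Two classes of chains are considered.
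\begin{itemize}
\item \emph{Unitary type.} Here $V_{n,j}=\sqrt{\pi_{n,j}}\,U_{n,j}$ with unitary $U_{n,j}$, $\sum_j\pi_{n,j}=1$, and all $r\pi_{n,j}$ integers. We set $\Gamma=0$.
\item \emph{General type.} Here $\|V_{n,0}\|\le1$. With $\mathcal J_n(\rho)=\sum_{j\ge1}V_{n,j}\rho V_{n,j}^\dagger$, we set
$g_n=\max\{\|\mathcal J_n(I)\|,\|\mathcal J_n^*(I)\|\}$ and $\Gamma=\sum_ng_n$.
\end{itemize}
The reversed chain $\Phi_N^*,\dots,\Phi_1^*$ has the same type and the same $\Gamma$.

Such chains arise as follows. Let the control have the value $u_i$ on the $i$-th interval of a uniform grid with step $\tau$. Put $\mathcal U_l^h(\rho)=e^{-\ii hH_l}\rho\,e^{\ii hH_l}$ for $l=0,1$, and use the Strang step
\begin{equation}\label{eq:strang}
\Psi_1^{\tau/2}\cdots\Psi_K^{\tau/2}\;\mathcal U_0^{\tau/2}\,\mathcal U_1^{u_i\tau}\,\mathcal U_0^{\tau/2}\;\Psi_K^{\tau/2}\cdots\Psi_1^{\tau/2}.
\end{equation}
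Each factor counts as one member of the chain. If all $L_k$ are Hermitian, take
\begin{equation}\label{eq:herm}
\Psi_k^h(\rho)=\tfrac23\rho+\tfrac16U\rho U^\dagger+\tfrac16U^\dagger\rho U,\qquad U=e^{\ii\sqrt{3\gamma_kh}\,L_k}.
\end{equation}
The chain is then of unitary type whenever $6$ divides $r$. For arbitrary $L_k$, put $\mathcal A(\rho)=-\frac{\gamma_k}2\{L_k^\dagger L_k,\rho\}$ and $\mathcal J(\rho)=\gamma_kL_k\rho L_k^\dagger$, and take
\begin{equation}\label{eq:gen}
\Psi_k^h=e^{h\mathcal A}+h\,e^{h\mathcal A/2}\mathcal Je^{h\mathcal A/2}+\tfrac12h^2\mathcal J^2.
\end{equation}
Each term has one Kraus operator. The chain is of general type, and $\Gamma\le2\bar\gamma T$ if $\tau\bar\gamma\le1$.

The map \eqref{eq:herm} equals $\frac23+\frac13\cos(\sqrt{3\gamma_kh}\operatorname{ad}_{L_k})$, which agrees with the exact flow $\exp(-\frac12\gamma_kh\operatorname{ad}_{L_k}^2)$ up to $O(h^3)$. Likewise \eqref{eq:gen} equals $e^{h(\mathcal A+\mathcal J)}+O(h^3)$. Thus \eqref{eq:strang} is of second order, with constants determined by the operator norms of the data. All errors in Sections~\ref{sec:forward} and~\ref{sec:coupled} are measured against the time-discrete quantities
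\[
F_\tau=\Tr(Q\rho_N),\qquad \zeta_i=-2\operatorname{Im}\Tr\bigl(H_1\rho_{n(i)}q_{n(i)}\bigr)=-\frac1\tau\frac{\partial F_\tau}{\partial u_i},
\]
where $n(i)$ is the position of $\mathcal U_1^{u_i\tau}$ in the chain.

\begin{rem}
The unnormalized full-rank exponential midpoint scheme of \citet{CB} is also a chain of general type. Its leading Kraus operator is the exponential of a dissipative matrix, and the remaining terms give $g_n\le\tau\bar\gamma+\frac12\tau^2\bar\gamma^2$.
\end{rem}

\subsection{Randomized low-rank propagators}\label{sec:algorithm}

Assume that $\rho_0$ and $Q$ have rank at most $r$, and write $\rho_0=X_0X_0^\dagger$ and $Q=X_N'(X_N')^\dagger$ with $m\times r$ factors. In a chain of general type, first divide each $\Phi_n$ by $1+g_n$. This divides every product $\rho_nq_n$ by $\Lambda=\prod_n(1+g_n)\le e^\Gamma$. For unitary type let $\Lambda=1$. Until Theorem~\ref{thm:main}, all symbols refer to the scaled chain, except that $g_n$ and $\Gamma$ keep their values. Thus
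\begin{equation}\label{eq:sub}
\Phi_n(I)\preceq I,\qquad\Phi_n^*(I)\preceq I,
\end{equation}
and for general type $\|\mathcal J_n(I)\|,\|\mathcal J_n^*(I)\|\le g_n$.

\paragraph{Step 1: deterministic factor.}
Form $\widetilde X_n=[V_{n,0}X_{n-1},\dots,V_{n,s_n}X_{n-1}]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\widetilde X_n^\dagger\widetilde X_n$, with orthonormal eigenvectors $y_1,y_2,\dots$, and put $\lambda_{r+1}=0$ if $s_n=0$. Let $C_n$ have the $r$ columns $(1-\lambda_{r+1}/\lambda_i)^{1/2}y_i$, $i\le r$, where $0/0=0$. Define
\begin{equation}\label{eq:head}
X_n=\widetilde X_nC_n,\qquad \widehat C_n=(I-C_nC_n^\dagger)^{1/2},\qquad R_n=\widetilde X_n\widehat C_n.
\end{equation}
The retained part is $D_n=X_nX_n^\dagger$ and the discarded part is $\Delta_n=R_nR_n^\dagger$. Put $w_n=\Tr\Delta_n$ and $w=\sum_nw_n$.

\paragraph{Step 2: random factor.}
Let $W_0=0\in\C^{m\times r}$. The matrices $G_n$ and $G_{n,j}$ below have $r$ columns and independent centred circular complex Gaussian entries of variance $1/r$. For unitary type, split the columns of a Haar unitary $O_n\in\C^{r\times r}$ into consecutive groups of sizes $r\pi_{n,j}$. Let $\Pi_{n,j}$ be the orthogonal projection onto the span of group $j$, and set
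\begin{equation}\label{eq:seaU}
W_n=\sum_jU_{n,j}W_{n-1}\Pi_{n,j}+R_nG_n.
\end{equation}
For general type set
\begin{equation}\label{eq:seaG}
W_n=V_{n,0}W_{n-1}+\sum_{j\ge1}V_{n,j}W_{n-1}G_{n,j}+R_nG_n.
\end{equation}
All of $O_n$, $G_n$, $G_{n,j}$ are independent. Put $S_n=W_nW_n^\dagger$ and $\varrho_n=D_n+S_n$.

\paragraph{Step 3: adjoint factors.}
Apply Steps 1 and 2 to the reversed chain, starting from $X_N'$ and using independent random matrices. The results carry a prime and the index of the adjoint that they approximate. In particular,
\[
\widetilde X_{n-1}'=[V_{n,0}^\dagger X_n',\dots,V_{n,s_n}^\dagger X_n'],\qquad
X_{n-1}'=\widetilde X_{n-1}'C_{n-1}',\qquad R_{n-1}'=\widetilde X_{n-1}'\widehat C_{n-1}'.
\]
Put $p_n=D_n'+S_n'$.

\paragraph{Step 4: coupling.}
For blocks $A_j\in\C^{m\times r}$, let $\mathcal V_n([A_0,\dots,A_{s_n}])=\sum_jV_{n,j}A_j$, and define $\mathcal V_n'$ in the same way with $V_{n,j}^\dagger$. Compute
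\begin{align}
Z_0&=\rho_0X_0', & Z_n&=\mathcal V_n\bigl(Z_{n-1}(C_{n-1}')^\dagger+\varrho_{n-1}R_{n-1}'\widehat C_{n-1}'\bigr),\label{eq:Z}\\
Z_N'&=QX_N, & Z_{n-1}'&=\mathcal V_n'\bigl(Z_n'C_n^\dagger+p_nR_n\widehat C_n\bigr).\label{eq:Zp}
\end{align}
These $m\times r$ matrices approximate $\rho_nX_n'$ and $q_nX_n$. The output, kept in factored form, is
\begin{equation}\label{eq:P}
P_n=\Lambda\bigl(Z_n(X_n')^\dagger+X_n(Z_n')^\dagger-D_nD_n'+S_nS_n'\bigr),\qquad 0\le n\le N.
\end{equation}

\begin{rem}\label{rem:cost}
The matrices $\varrho_n$ and $p_n$ are positive semidefinite of rank at most $2r$, and $P_n$ has rank at most $3r$. To obtain all $P_n$, each $V_{n,j}$ and each $V_{n,j}^\dagger$ is applied to at most $3r$ vectors. For \eqref{eq:strang}, where $s_n\le2$, the remaining work is $O(mr^2+r^3)$ per factor, and $O(r)$ vectors are stored per factor.
\end{rem}

\section{Error analysis of the forward problem}\label{sec:forward}

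The remainder $E_n=\rho_n-D_n$ need not have small trace, but it always has small operator norm. The proof is the Frequent Directions argument \citep{Liberty}, combined with \eqref{eq:sub}.

\begin{lemma}\label{lem:flat}
It holds that $w\le1$, $\|\Delta_n\|\le w_n/r$ and $E_n=\Phi_n(E_{n-1})+\Delta_n\succeq0$. Moreover,
\[
\Tr E_n\le\sum_{i\le n}w_i,\qquad \|E_n\|\le\frac1r\sum_{i\le n}w_i,\qquad \|E_n\|_F\le\frac w{\sqrt r}.
\]
\end{lemma}

\begin{proof}
The eigenvalues of $R_n^\dagger R_n$ are $\lambda_{r+1}$, repeated $r$ times, and the $\lambda_i$ with $i>r$. Hence $\|\Delta_n\|=\lambda_{r+1}\le w_n/r$. By \eqref{eq:head}, $D_n+\Delta_n=\Phi_n(D_{n-1})$. This gives the recursion for $E_n$, with $E_0=0$. By \eqref{eq:sub}, $\Phi_n$ increases neither the trace nor the operator norm of a positive semidefinite matrix. Therefore $w_n\le\Tr D_{n-1}-\Tr D_n$, so that $w\le1$, and the first two bounds follow by induction. Finally, $\|E_n\|_F^2\le\|E_n\|\Tr E_n$.
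\end{proof}

Let $\xi_n=\varrho_n-\rho_n=S_n-E_n$. Let $\mathcal C_n$ be the covariance operator of $S_n$, that is, the positive semidefinite operator on $\C^{m\times m}$ with $\langle A,\mathcal C_nA\rangle=\Var\langle A,S_n\rangle$. Its Hilbert--Schmidt norm is denoted by $\|\mathcal C_n\|_\HS$. For both types of chains we shall prove
\begin{equation}\label{eq:cov}
\E\xi_n=0,\qquad\|\mathcal C_n\|\le\frac{\kappa^2}{r^3},\qquad\|\mathcal C_n\|_\HS\le\frac{\kappa^2}{r^2},\qquad\kappa:=2e^\Gamma w.
\end{equation}
We use that a centred circular Gaussian vector $x$ with covariance $\Sigma$ satisfies
\begin{equation}\label{eq:gauss}
\E\,x^\dagger Ax=\Tr(A\Sigma),\qquad\Var(x^\dagger Ax)=\Tr(A\Sigma A^\dagger\Sigma),
\end{equation}
and that $\Tr(AaA^\dagger b)\le\|a\|\,\|b\|\,\|A\|_F^2$ for $a,b\succeq0$.

\subsection{Error estimate for chains of unitary type}

\begin{lemma}\label{lem:haar}
Let $\Pi_j$ be the random projections of Step 2, with ranks $r\pi_j$. Let $B_j\in\C^{r\times r}$ be deterministic with $\sum_j\pi_jB_j=0$. Then $f=\sum_j\Tr(B_j\Pi_j)$ satisfies
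\[
\E f=0,\qquad\E|f|^2\le\frac4{3r}\sum_j\pi_j\|B_j\|_F^2.
\]
\end{lemma}

\begin{proof}
The mean vanishes because $\E\Pi_j=\pi_jI$. Let $o_1,\dots,o_r$ be the columns of the Haar unitary, and put $B_{(i)}=B_j$ if column $i$ belongs to group $j$. Then $f=\sum_if_i$ with $f_i=o_i^\dagger B_{(i)}o_i$, and $\sum_iB_{(i)}=0$. For $l\ne i$ we have $\E[o_lo_l^\dagger\mid o_i]=(I-o_io_i^\dagger)/(r-1)$. Hence
\[
\E[f\mid o_i]=f_i-\frac{\Tr B_{(i)}-f_i}{r-1}=\frac r{r-1}(f_i-\E f_i),
\]
and $\E|f|^2=\sum_i\E[\bar f_if]=\frac r{r-1}\sum_i\Var f_i$. The fourth moments of a uniform unit vector give
\[
\Var f_i=\frac{\|B_{(i)}\|_F^2-|\Tr B_{(i)}|^2/r}{r(r+1)}.
\]
Thus $\E|f|^2\le\frac r{r^2-1}\sum_j\pi_j\|B_j\|_F^2$, and the claim follows from $r\ge2$.
\end{proof}

\begin{theorem}\label{thm:U}
For every chain of unitary type, \eqref{eq:cov} holds for $0\le n\le N$.
\end{theorem}

\begin{proof}
Condition on $\mathcal O=(O_1,\dots,O_N)$. The map $W\mapsto\sum_jU_{n,j}W\Pi_{n,j}$ is unitary on $\C^{m\times r}\cong\C^m\otimes\C^r$. Consequently $W_n$ is conditionally a centred circular Gaussian vector. Its covariance $\Sigma_n$ is a unitary conjugate of $\Sigma_{n-1}$ plus $\Delta_n\otimes I/r$, and it depends only on $O_1,\dots,O_n$. By Lemma~\ref{lem:flat}, for every realization of $\mathcal O$,
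\begin{equation}\label{eq:Sigma}
\Tr\Sigma_n\le w,\qquad\|\Sigma_n\|\le w/r^2,\qquad\|\Sigma_n\|_F^2\le w^2/r^2.
\end{equation}
Let $\Sigma_n^{ab}\in\C^{m\times m}$, $1\le a,b\le r$, be the blocks of $\Sigma_n$, and let $\overline S_n=\E[S_n\mid\mathcal O]=\sum_a\Sigma_n^{aa}$. The law of total variance gives $\mathcal C_n=\E\,\mathcal C_n^{(1)}+\mathcal C_n^{(2)}$, where $\mathcal C_n^{(1)}$ is the conditional covariance of $S_n$ and $\mathcal C_n^{(2)}$ is the covariance of $\overline S_n$.

By \eqref{eq:gauss},
\[
\langle A,\mathcal C_n^{(1)}A\rangle=\Tr\bigl((A^\dagger\otimes I)\Sigma_n(A\otimes I)\Sigma_n\bigr)\le r\|\Sigma_n\|^2\|A\|_F^2.
\]
The same formula shows that $\mathcal C_n^{(1)}A=\sum_{a,b}\Sigma_n^{ab}A\Sigma_n^{ba}$. The map $A\mapsto\Sigma_n^{ab}A\Sigma_n^{ba}$ has Hilbert--Schmidt norm $\|\Sigma_n^{ab}\|_F^2$. Therefore
\begin{equation}\label{eq:C1}
\|\mathcal C_n^{(1)}\|\le w^2/r^3,\qquad\|\mathcal C_n^{(1)}\|_\HS\le\|\Sigma_n\|_F^2\le w^2/r^2.
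\end{equation}

To bound $\mathcal C_n^{(2)}$, fix $A_n=A$ and let $A_{i-1}=\Phi_i^*(A_i)$ for $i\le n$. Define $Y_i(B)=\E[W_i^\dagger BW_i\mid\mathcal O]$. Its entries are $\Tr(B\Sigma_i^{ba})$, so \eqref{eq:Sigma} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Y}
\|Y_i(B)\|_F^2\le w^2\|B\|_F^2/r^2.
\end{equation}
The $\Pi_{i,j}$ are mutually orthogonal and sum to $I$. Hence \eqref{eq:seaU} yields
\[
d_i:=\Tr(A_i\overline S_i)-\Tr(A_{i-1}\overline S_{i-1})-\Tr(A_i\Delta_i)=\sum_j\Tr\bigl(Y_{i-1}(B_{i,j})\Pi_{i,j}\bigr),
\]
where $B_{i,j}=U_{i,j}^\dagger A_iU_{i,j}-A_{i-1}$. These matrices satisfy
\[
\sum_j\pi_{i,j}B_{i,j}=0,\qquad\sum_j\pi_{i,j}\|B_{i,j}\|_F^2=\|A_i\|_F^2-\|A_{i-1}\|_F^2.
\]
Apply Lemma~\ref{lem:haar} conditionally on $O_1,\dots,O_{i-1}$. It shows that the $d_i$ are martingale differences and, by \eqref{eq:Y}, that
\[
\E|d_i|^2\le\frac{4w^2}{3r^3}\bigl(\|A_i\|_F^2-\|A_{i-1}\|_F^2\bigr).
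\]
The recursion for $E_n$ gives $\sum_{i\le n}d_i=\Tr(A(\overline S_n-E_n))$. Thus $\E S_n=E_n$, and the variance bounds telescope to $\|\mathcal C_n^{(2)}\|\le4w^2/(3r^3)$. Moreover, $\Tr\mathcal C_n^{(2)}\le\E\|\overline S_n\|_F^2\le r\,\E\|\Sigma_n\|_F^2\le w^2/r$. It follows that
\[
\|\mathcal C_n^{(2)}\|_\HS^2\le\|\mathcal C_n^{(2)}\|\Tr\mathcal C_n^{(2)}\le\frac{4w^4}{3r^4}.
\]
Adding \eqref{eq:C1} proves \eqref{eq:cov} with $\kappa^2=4w^2$.
\end{proof}

\subsection{Error estimate for chains of general type}

If $\Psi(A)=\sum_jV_jAV_j^\dagger$ and $\|\Psi(I)\|,\|\Psi^*(I)\|\le c$, then
\begin{equation}\label{eq:frob}
\|\Psi(A)\|_F\le c\|A\|_F.
\end{equation}
Indeed, $\langle B,\Psi(A)\rangle=\sum_j\langle V_j^\dagger B,AV_j^\dagger\rangle$, and the Cauchy--Schwarz inequality bounds the modulus of this sum by $c\|A\|_F\|B\|_F$.

\begin{theorem}\label{thm:G}
For every chain of general type, \eqref{eq:cov} holds for $0\le n\le N$.
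\end{theorem}

\begin{proof}
Let $\E'$ denote expectation given $W_{n-1}$, and put
\[
a=V_{n,0}S_{n-1}V_{n,0}^\dagger,\qquad b=\mathcal J_n(S_{n-1})+\Delta_n,\qquad z=a+b=\Phi_n(S_{n-1})+\Delta_n.
\]
By \eqref{eq:seaG}, $W_n=Y+\Xi$, where $YY^\dagger=a$ and the columns of $\Xi$ are conditionally independent circular Gaussian vectors with covariance $b/r$. Hence $\E'S_n=z$, and $\E S_n=E_n$ by induction.

The matrix $W_n^\dagger AW_n$ has conditional mean $Y^\dagger AY+r^{-1}\Tr(Ab)I$. Its fluctuation is the sum of $Y^\dagger A\Xi$, $\Xi^\dagger AY$ and the centred part of $\Xi^\dagger A\Xi$. These three terms are uncorrelated by circular symmetry, and each entry of the last has variance $r^{-2}\Tr(AbA^\dagger b)$. Taking the trace and the squared Frobenius norm of $W_n^\dagger AW_n$, we obtain
\begin{align}
\E'|\Tr(A(S_n-z))|^2&=\frac1r\Bigl(\Tr(AaA^\dagger b)+\Tr(AbA^\dagger a)+\Tr(AbA^\dagger b)\Bigr),\label{eq:wick1}\\
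\E'\Tr(AS_nA^\dagger S_n)&=\Tr(AzA^\dagger z)+\frac1r\Bigl(2\operatorname{Re}\bigl(\overline{\Tr(Aa)}\Tr(Ab)\bigr)+|\Tr(Ab)|^2\Bigr).\label{eq:wick2}
\end{align}

Let $x_0=0$ and $x_n=(1+g_n)x_{n-1}+2w_n$, so that $\sum_{i\le n}w_i\le x_n\le\kappa$. We show by induction that, whenever $\|A\|_F\le1$,
\begin{equation}\label{eq:ind}
\E(\Tr S_n)^2\le x_n^2,\quad
\E\|S_n\|_F^2\le\frac{x_n^2}r,\quad
\E\Tr(AS_nA^\dagger S_n)\le\frac{x_n^2}{r^2},\quad
\Var\Tr(AS_n)\le\frac{x_n^2}{r^3}.
\end{equation}
This is clear for $n=0$. Assume it for $S=S_{n-1}$ and $x=x_{n-1}$. Let $\Psi,\widetilde\Psi$ have Kraus operators $V_j,\widetilde V_l$. Applying the third inequality to each matrix $\widetilde V_l^\dagger AV_j$ gives
\begin{equation}\label{eq:bil}
\E\Tr\bigl(A\Psi(S)A^\dagger\widetilde\Psi(S)\bigr)\le\frac{x^2}{r^2}\sum_{j,l}\|\widetilde V_l^\dagger AV_j\|_F^2\le\frac{x^2}{r^2}\|\Psi(I)\|\,\|\widetilde\Psi(I)\|.
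\end{equation}
Put $h=g_nx+w_n$, and assign the weights $\nu_a=x$, $\nu_b=h$, $\nu_z=x+w_n$. Then, for $y,\tilde y\in\{a,b,z\}$,
\begin{equation}\label{eq:weights}
\E(\Tr y)^2\le\nu_y^2,\qquad\E\|y\|_F^2\le\frac{\nu_y^2}r,\qquad\E\Tr(AyA^\dagger\tilde y)\le\frac{\nu_y\nu_{\tilde y}}{r^2}.
\end{equation}
The first two bounds follow from Minkowski's inequality, $\Tr\Psi(S)\le\|\Psi^*(I)\|\Tr S$, \eqref{eq:frob} and $\|\Delta_n\|_F\le w_n/\sqrt r$. For the third, expand the product. The term quadratic in $S$ is bounded by \eqref{eq:bil}, and the other terms by $\|\E S\|\le x/r$ and $\|\Delta_n\|\le w_n/r$.

Let $\eta=2xh+h^2$. We combine \eqref{eq:weights} with the Cauchy--Schwarz inequality. Taking $A=I$ in \eqref{eq:wick1} and \eqref{eq:wick2} gives
\[
\E(\Tr S_n)^2\le\nu_z^2+\eta/r^2,\qquad\E\|S_n\|_F^2\le(\nu_z^2+\eta)/r.
\]
For $\|A\|_F\le1$ we have $|\Tr(Ay)|\le\|y\|_F$, so \eqref{eq:wick2} gives $\E\Tr(AS_nA^\dagger S_n)\le(\nu_z^2+\eta)/r^2$. Finally, \eqref{eq:wick1} and \eqref{eq:frob} give
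\[
\Var\Tr(AS_n)\le\Var\Tr(\Phi_n^*(A)S)+\eta/r^3\le(x^2+\eta)/r^3.
\]
Since $\nu_z^2+\eta\le(\nu_z+h)^2=x_n^2$, the induction is complete. By \eqref{eq:ind}, $\|\mathcal C_n\|\le\kappa^2/r^3$ and $\Tr\mathcal C_n\le\kappa^2/r$. The bound on $\|\mathcal C_n\|_\HS$ follows from $\|\mathcal C_n\|_\HS^2\le\|\mathcal C_n\|\Tr\mathcal C_n$.
\end{proof}

\section{Error analysis of the coupled forward and adjoint problems}\label{sec:coupled}

The results of Section~\ref{sec:forward} apply to the reversed chain. They hold for $E_n'=q_n-D_n'$, $\xi_n'=S_n'-E_n'$ and $\mathcal C_n'$, with $w'$ and $\kappa'=2e^\Gamma w'$ in place of $w$ and $\kappa$. For the plain product $\varrho_np_n$, they give an error bound of order $r^{-3/2}$. The next lemma shows that Step 4 gains the remaining factor $r^{-1/2}$.

\begin{lemma}\label{lem:coupling}
Let $e_n=Z_n-\rho_nX_n'$ and $e_n'=Z_n'-q_nX_n$. Then $\E e_n=\E e_n'=0$, and for every $A\in\C^{m\times r}$,
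\[
\|\langle A,e_n\rangle\|_\rms\le\frac{\kappa\sqrt{w'}}{r^2}\|A\|_F,\qquad
\|\langle A,e_n'\rangle\|_\rms\le\frac{\kappa'\sqrt w}{r^2}\|A\|_F.
\]
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $e_n$. We have
\[
\rho_{i+1}X_{i+1}'=\mathcal V_{i+1}(\rho_i\widetilde X_i'),\qquad\widetilde X_i'=X_i'(C_i')^\dagger+R_i'\widehat C_i'.
\]
Subtraction from \eqref{eq:Z} gives
\[
e_0=0,\qquad e_{i+1}=\mathcal V_{i+1}\bigl(e_i(C_i')^\dagger+\xi_iR_i'\widehat C_i'\bigr).
\]
All coefficients are deterministic, so $\E e_n=0$. Put $A_n=A$ and, for $i=n-1,\dots,0$,
\[
\widetilde A_i=[V_{i+1,0}^\dagger A_{i+1},\dots,V_{i+1,s_{i+1}}^\dagger A_{i+1}],\qquad A_i=\widetilde A_iC_i',\qquad B_i=R_i'(\widetilde A_i\widehat C_i')^\dagger.
\]
Then $\langle A_{i+1},e_{i+1}\rangle=\langle A_i,e_i\rangle+\Tr(B_i\xi_i)$, and therefore
\begin{equation}\label{eq:rep}
\langle A,e_n\rangle=\sum_{i<n}\Tr(B_i\xi_i).
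\end{equation}
By \eqref{eq:sub}, $\|\widetilde A_i\|_F\le\|A_{i+1}\|_F$. Hence
\[
\|\widetilde A_i\widehat C_i'\|_F^2=\|\widetilde A_i\|_F^2-\|A_i\|_F^2\le\|A_{i+1}\|_F^2-\|A_i\|_F^2.
\]
Also $\|R_i'\|^2=\|\Delta_i'\|\le w_i'/r$. The Cauchy--Schwarz inequality now yields
\[
\sum_{i<n}\|B_i\|_F\le\Bigl(\sum_{i<n}\|R_i'\|^2\Bigr)^{1/2}\Bigl(\sum_{i<n}\|\widetilde A_i\widehat C_i'\|_F^2\Bigr)^{1/2}\le\sqrt{w'/r}\,\|A\|_F.
\]
By \eqref{eq:cov}, $\|\Tr(B_i\xi_i)\|_\rms\le\kappa r^{-3/2}\|B_i\|_F$. Minkowski's inequality applied to \eqref{eq:rep} completes the proof.
\end{proof}

We can now prove the main estimate. In its statement, $\rho_n$ and $q_n$ belong to the original, unscaled chain.

\begin{theorem}[Second-order convergence in the rank]\label{thm:main}
Let $r\ge2$, let the chain be of unitary or general type, and let $\rho_0,Q\in\mathcal D_m$ have rank at most $r$. Let $\omega=\max\{w,w'\}\le1$ be the larger of the traces discarded in the two deterministic sweeps. Then, for $0\le n\le N$ and every $B\in\C^{m\times m}$,
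\begin{equation}\label{eq:main}
\E P_n=\rho_nq_n,\qquad\bigl\|\Tr\bigl(B(P_n-\rho_nq_n)\bigr)\bigr\|_\rms\le\frac{9e^{3\Gamma}\omega^{3/2}}{r^2}\|B\|.
\end{equation}
The deterministic factors alone satisfy
\begin{equation}\label{eq:det}
\bigl|\Tr\bigl(B(\Lambda D_nD_n'-\rho_nq_n)\bigr)\bigr|\le\frac{2e^\Gamma\omega}r\|B\|.
\end{equation}
\end{theorem}

\begin{proof}
We work with the scaled chain and multiply by $\Lambda\le e^\Gamma$ at the end. We omit the index $n$ and assume $\|B\|\le1$. Since $\rho q=\rho D'+Dq-DD'+EE'$, definition \eqref{eq:P} gives
\begin{equation}\label{eq:split}
\Lambda^{-1}P-\rho q=e(X')^\dagger+X(e')^\dagger+\xi E'+E\xi'+\xi\xi'.
\end{equation}
Every term has mean zero, the last one because $\xi$ and $\xi'$ are independent.

Multiply \eqref{eq:split} by $B$ and take the trace. Since $\|X\|_F,\|X'\|_F\le1$, Lemma~\ref{lem:coupling} bounds the first two terms in root mean square by $\kappa\sqrt{w'}/r^2$ and $\kappa'\sqrt w/r^2$. The last three terms are mutually uncorrelated. By \eqref{eq:cov} and Lemma~\ref{lem:flat},
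\[
\|\Tr(B\xi E')\|_\rms\le\kappa r^{-3/2}\|E'\|_F\le\kappa w'/r^2,\qquad\|\Tr(BE\xi')\|_\rms\le\kappa'w/r^2.
\]
Let $\mathcal B$ denote left multiplication by $B^\dagger$, which is a contraction on $\C^{m\times m}$. Then $\Tr(B\xi\xi')=\langle\mathcal B\xi',\xi\rangle$. Conditioning on $\xi'$, we obtain
\[
\E|\Tr(B\xi\xi')|^2=\Tr(\mathcal B^*\mathcal C\mathcal B\,\mathcal C')\le\|\mathcal C\|_\HS\|\mathcal C'\|_\HS\le(\kappa\kappa')^2/r^4.
\]
Since $\kappa,\kappa'\le2e^\Gamma\omega$, the total is at most
\[
r^{-2}\Bigl(4e^\Gamma\omega^{3/2}+\omega^2\sqrt{8e^{2\Gamma}+16e^{4\Gamma}}\Bigr)\le(4+\sqrt{24})\,e^{2\Gamma}\omega^{3/2}r^{-2}.
\]
This proves \eqref{eq:main}. For \eqref{eq:det}, note that $\rho q-DD'=Eq+DE'$ has trace norm at most $\|E\|\Tr q+\|E'\|\Tr D\le2\omega/r$.
\end{proof}

\begin{corollary}[Fidelity and switching function]\label{cor:control}
Discretize \eqref{eq:lindblad} by \eqref{eq:strang}, and let $\rho_0,Q\in\mathcal D_m$ have rank at most $r$. Then $\widehat F=\operatorname{Re}\Tr P_N$ and $\widehat\zeta_i=-2\operatorname{Im}\Tr(H_1P_{n(i)})$ are unbiased for $F_\tau$ and $\zeta_i$, and
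\[
\|\widehat F-F_\tau\|_\rms\le\frac{9C}{r^2},\qquad\max_i\|\widehat\zeta_i-\zeta_i\|_\rms\le\frac{18C\|H_1\|}{r^2}.
\]
Here $C=1$ if all $L_k$ are Hermitian, \eqref{eq:herm} is used and $6$ divides $r$. For arbitrary $L_k$, with \eqref{eq:gen} and $\tau\bar\gamma\le1$, one may take $C=e^{6\bar\gamma T}$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} with $B=I$ and with $B=H_1$.
\end{proof}

\begin{rem}[Quadratic tracking]\label{rem:tracking}
Consider the terminal cost $\frac12\|\rho_N-Q\|_F^2$. Its adjoint has the terminal value $\rho_N-Q$, which need not have low rank. The doubled chain $\Phi_1,\dots,\Phi_N,\Phi_N^*,\dots,\Phi_1^*$ has the same type, with $2\Gamma$ in place of $\Gamma$. Take $\rho_0$ as both its initial state and its target. Its adjoint at stage $N$ is then $\rho_N$, and its fidelity is $\Tr\rho_N^2$. By linearity, one run on the doubled chain and one on the original chain give the tracking cost and its switching function without bias. The errors are at most $18e^{6\Gamma}r^{-2}$ and $36e^{6\Gamma}\|H_1\|r^{-2}$.
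\end{rem}

\section{Lower bounds}\label{sec:lower}

We use the following model. All data are known, except for one Hermitian matrix $H$. A \emph{query} returns $\phi(H)x$ for a vector $x$ and a scalar function $\phi$ chosen by the algorithm. This includes $Hx$ and $e^{-\ii hH}x$. Queries may be adaptive, and arithmetic and memory are free.

The bounds rest on the difficulty of finding the rank of a projection. The use of rotation invariance to handle adaptive queries is standard; see, for example, \citet{BHSW}.

\begin{lemma}\label{lem:rank}
Let $d\ge16$ be a power of two, and let $\varphi$ be a real function. Suppose that an algorithm estimates $\varphi(\operatorname{rank}\Omega)$ from at most $d/8$ products with an unknown orthogonal projection $\Omega$ on $\C^{d-1}$. Then, for some $\Omega$, its root-mean-square error is at least $\frac14|\varphi(d/2)-\varphi(d/2-1)|$. If the algorithm is deterministic, then for some $\Omega$ its error is at least $\frac12|\varphi(d/2)-\varphi(0)|$.
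\end{lemma}

\begin{proof}
For a deterministic algorithm, answer every query by zero. These answers are consistent with $\Omega=0$ and with a projection of rank $d/2$. This proves the second claim.

For the first claim, let $\Omega$ be uniformly distributed among the projections of rank $d/2-1$, or among those of rank $d/2$. The span of the earlier queries and answers is invariant under $\Omega$, and the action of $\Omega$ on it is known. We may therefore assume that exactly $d/8$ queries are made, each a unit vector orthogonal to this span.

We claim that after $j$ queries the span has dimension $2j$, and that $\Omega$ is conditionally uniform on its orthogonal complement, with rank $a$ or $a+1$ respectively, where $a=d/2-1-j$. Suppose this holds for $j$. The complement has dimension $2a+1$. The answer to the next query $x$ is
\[
\Omega x=\beta x+\sqrt{\beta(1-\beta)}\,y,
\]
where $\beta$ has the law $\mathrm{Beta}(a,a+1)$ or $\mathrm{Beta}(a+1,a)$. The unit vector $y$ is independent of $\beta$ and uniform in the part of the complement orthogonal to $x$. Almost surely $\Omega$ has rank one on the span of $x$ and $y$. Its conditional law on the new complement is unitarily invariant, which proves the claim for $j+1$.

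The two laws of the transcript thus differ only through the independent variables $\beta$. Each contributes the likelihood ratio $\beta/(1-\beta)$, whose second moment under $\mathrm{Beta}(a,a+1)$ is $(a+1)/(a-1)$. The full likelihood ratio has second moment
\[
\prod_{a=3d/8}^{d/2-1}\frac{a+1}{a-1}=\frac{(d/2)(d/2-1)}{(3d/8)(3d/8-1)}\le\frac43\cdot\frac75<2.
\]
Hence the total variation distance is at most $\frac12$. Every test therefore errs with probability at least $\frac14$ under one of the two laws. Apply this to the test that selects the value of $\varphi$ nearest to the estimate. When it errs, the error of the estimate is at least $\frac12|\varphi(d/2)-\varphi(d/2-1)|$, and the claim follows.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every $M\ge1$, every randomized algorithm with at most $M$ queries has the following worst-case root-mean-square errors. In each class, $\rho_0$ and $Q$ are pure, $\|H\|\le1$, and the dimension and the number of channels are unrestricted.
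\begin{enumerate}
\item[(i)] For $\Tr(Q\rho_N)$, on chains of unitary type (with any even $r$) in which $H$ enters only through a single step with Kraus operator $e^{-\ii\pi H/2}$, the error is at least $cM^{-2}$.
\item[(ii)] On equations \eqref{eq:lindblad} with Hermitian jump operators, $H_0=0$, $H_1=H$, $\bar\gamma=T=1$ and a constant control in $(0,1]$, the error for $F$ is at least $cM^{-2}$. So is the error for $\zeta$ in $L^2(0,1)$.
\item[(iii)] For $\Tr(Q\rho_N)$, on chains of general type with $\Gamma\le6+\log_2M$ in which $H$ enters as in (i), the error is at least $cM^{-1}$.
\end{enumerate}
For deterministic algorithms, the bounds in (i) and (ii) hold with $cM^{-1}$ in place of $cM^{-2}$.
\end{theorem}

\begin{proof}
Choose $d=2^l$ with $16M\le d<32M$, and work on $\C^2\otimes\C^d$. Let $\mathbf 0=|0\rangle^{\otimes l}\in\C^d$, and let $\Omega$ be a projection of rank $k$ on $\C^d$ that annihilates the unit vector $\mathbf 0$. Put $H=\sigma_x\otimes\Omega$. Let $\rho_0$ and $Q$ be the projections onto $|0\rangle\otimes\mathbf 0$ and $|1\rangle\otimes\mathbf 0$. Since
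\[
\phi(H)=\phi(0)\,I\otimes(I-\Omega)+\phi(\sigma_x)\otimes\Omega,
\]
a query can be answered with two products with $\Omega$, and Lemma~\ref{lem:rank} applies.

Let $I_b=|b\rangle\langle b|\otimes I$ for $b=0,1$, and define $\mathcal E(\rho)=\sum_b\Tr(I_b\rho)I_b/d$. This map is the average of the conjugations by the $2d^2$ Pauli strings whose first factor is $I$ or $\sigma_z$. It is also the composition of the $2l+1$ maps $\rho\mapsto\frac12(\rho+\sigma\rho\sigma)$, where $\sigma$ runs through $\sigma_z$ on the first qubit and $\sigma_x,\sigma_z$ on each of the others. Conjugation by $e^{-\ii hH}$ moves the fraction $(k/d)\sin^2h$ of the trace of $I_b/d$ into the other block.

(i) Apply $\mathcal E$, then conjugation by $e^{-\ii\pi H/2}$, then $\mathcal E$ again. The fidelity is $k/d^2$. Lemma~\ref{lem:rank} gives the lower bounds $1/(4d^2)$ and, for deterministic algorithms, $1/(4d)$.

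(ii) Take the $2d^2$ Pauli strings as jump operators, each with rate $1/(2d^2)$. Then $\mathcal L_v(\rho)=-\ii v[H,\rho]+\mathcal E(\rho)-\rho$. By the Dyson series, the solution is the average of the unitary evolution interrupted by $\mathcal E$ at the points of a Poisson process of rate one. Both $\rho_0$ and $Q$ commute with $H$. A realization therefore contributes $1/d$ times the weight of block $1$ at the last point, and zero if there is no point. Let $t_1,t_2,\dots$ be the gaps between consecutive points in $[0,1]$. For the constant control $v$ we obtain
\[
F(v)=\frac1d\,f\Bigl(\frac kd,v\Bigr),\qquad f(x,v)=\frac12\,\E\Bigl[1-\prod_i\bigl(1-2x\sin^2(vt_i)\bigr)\Bigr].
\]
The function $f$ is entire, even in $v$ and independent of $d$. It has the form $c_0xv^2+v^4\tilde f(x,v)$, with $\tilde f$ entire and $c_0=\E\sum_it_i^2>0$. Hence there are absolute constants $v_0\in(0,1]$ and $c_1>0$ such that
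\[
\partial_xf(x,v_0)\ge c_1,\qquad\partial_x\partial_vf(x,v_0)\ge c_1\qquad(0\le x\le1).
\]
Thus $F(v_0)$ and $F'(v_0)$ both increase by at least $c_1/d^2$ when $k$ increases by one. Lemma~\ref{lem:rank} gives the lower bounds $c_1/(4d^2)$ and $c_1/(4d)$ for each of them. Since $F'(v_0)=-\int_0^1\zeta\,dt$, an estimate of $\zeta$ in $L^2(0,1)$ yields an estimate of $F'(v_0)$ with no larger error.

(iii) In the chain of (i), regard the first $\mathcal E$ as a single step with $V_{1,0}=0$ and $g_1=1$. Replace the second $\mathcal E$ by successive resets of the last $l$ qubits. A reset has the Kraus operators $|0\rangle\langle0|$ and $|0\rangle\langle1|$, so that $g_n=1$. Then $\Gamma=l+1\le6+\log_2M$, and the fidelity is $k/d$. Lemma~\ref{lem:rank} gives the lower bound $1/(4d)$.
\end{proof}

On the chains in (i) and (iii), the method of Section~\ref{sec:algorithm} makes at most $6r$ queries. For unitary type, \eqref{eq:main} and \eqref{eq:det} are therefore optimal in the worst case up to absolute constants, among randomized and deterministic algorithms respectively. By (iii), the factor $e^{3\Gamma}$ cannot be replaced by a subexponential function of $\Gamma$. The exponents remain sharp when the cost of the time discretization is included.

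\begin{corollary}[Query complexity]\label{cor:complexity}
Consider autonomous Lindblad equations with Hamiltonian $H$, $\|H\|\le1$, $\bar\gamma\le1$, $T=1$ and pure $\rho_0,Q$, with $m$ and $K$ arbitrary. As $\epsilon\to0$, the least number of queries that guarantees root-mean-square error $\epsilon$ in $F$ is $\epsilon^{-1/2+o(1)}$. For deterministic algorithms it is $\epsilon^{-1+o(1)}$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}(ii). For the upper bounds we use Richardson extrapolation. Let $\mathcal S_\tau$ be the step \eqref{eq:strang} with \eqref{eq:gen}, $H_0=0$, $H_1=H$ and $u_i=1$. It is entire in $\tau$. In the norm induced by $\|\cdot\|_F$, we have $\|\Psi_k^h-\mathrm{id}\|\le e^{2\gamma_k\|L_k\|^2|h|}-1$, and hence $\|\mathcal S_\tau-\mathrm{id}\|\le e^{4|\tau|}-1<\frac23$ for $|\tau|\le\frac18$. Therefore
\[
\psi(\tau)=\Tr\bigl(Q\exp(\tau^{-1}\log\mathcal S_\tau)(\rho_0)\bigr)
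\]
is analytic and bounded by an absolute constant on this disc. It satisfies $\psi(0)=F$ and $\psi(1/n)=F_{1/n}$ for $n\ge8$.

Fix $p$. Polynomial extrapolation to zero from the nodes $1/(jn)$, $j=1,\dots,p$, has weights independent of $n$ and error $O_p(n^{-p})$. Estimating the $p$ values by Corollary~\ref{cor:control} gives the error $O_p(n^{-p}+r^{-2})$ with $O_p(nr)$ queries. Thus $O_p(\epsilon^{-1/2-1/p})$ queries suffice. With \eqref{eq:det} in place of \eqref{eq:main}, the count is $O_p(\epsilon^{-1-1/p})$. Since $p$ is arbitrary, the assertion follows.
\end{proof}

\section{Sequential quadratic Hamiltonian method}\label{sec:sqh}

Corollary~\ref{cor:control} holds for every control with the same constants. The rank can therefore be fixed before the optimization starts. Let $\|u\|_\tau^2=\tau\sum_iu_i^2$, $J_\tau(u)=-F_\tau(u)+\tau\sum_i\ell(u_i)$ and $\mu=4T\|H_1\|^2$, where $H_1\ne0$. Starting from an admissible $u^0$, consider the SQH iteration with fixed stabilization,
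\begin{equation}\label{eq:sqh}
u_i^{k+1}\in\operatorname*{arg\,min}_{v\in U_{\rm ad}}\bigl\{\ell(v)+v\widehat\zeta_i^{\,k}+\mu|v-u_i^k|^2\bigr\}.
\end{equation}
Here $\widehat\zeta^{\,k}$ is computed at $u^k$ with fresh random matrices, and the minimizers are selected measurably. The proof below is the usual argument for inexact proximal steps; compare \citet{XJY}.

\begin{corollary}[Stationarity]
Let all $L_k$ be Hermitian, use \eqref{eq:strang} with \eqref{eq:herm}, let $6$ divide $r$, and let $\rho_0,Q$ have rank at most $r$. Then for every $k\ge1$ there is a vector $b^k$ such that
\begin{equation}\label{eq:fixed}
u_i^k\in\operatorname*{arg\,min}_{v\in U_{\rm ad}}\bigl\{\ell(v)+v\bigl(\zeta_i(u^k)+b_i^k\bigr)+\mu|v-u_i^k|^2\bigr\}\quad\text{for all }i,
\end{equation}
and
\[
\frac1k\sum_{j=1}^k\E\|b^j\|_\tau^2\le\mu\Bigl(\frac{72\,(J_\tau(u^0)-\min J_\tau)}k+\frac{6000}{r^4}\Bigr).
\]
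\end{corollary}

\begin{proof}
Each factor of the chain is a contraction in the trace norm, so $|\partial_i\partial_jF_\tau|\le4\tau^2\|H_1\|^2$. Hence $\zeta$, the gradient of $-F_\tau$ with respect to $\|\cdot\|_\tau$, is $\mu$-Lipschitz. Put $\delta=u^{k+1}-u^k$ and $\chi=\widehat\zeta^{\,k}-\zeta(u^k)$. By Corollary~\ref{cor:control}, $\E\|\chi\|_\tau^2\le81\mu/r^4$. Comparison with $v=u_i^k$ in \eqref{eq:sqh} and the descent lemma give
\[
J_\tau(u^{k+1})-J_\tau(u^k)\le\|\chi\|_\tau\|\delta\|_\tau-\frac\mu2\|\delta\|_\tau^2\le\frac1\mu\|\chi\|_\tau^2-\frac\mu4\|\delta\|_\tau^2.
\]
Expanding the square in \eqref{eq:sqh} about $u_i^{k+1}$ gives \eqref{eq:fixed} with $b^{k+1}=\widehat\zeta^{\,k}+2\mu\delta-\zeta(u^{k+1})$. Since $\|b^{k+1}\|_\tau\le3\mu\|\delta\|_\tau+\|\chi\|_\tau$, we obtain
\[
\|b^{k+1}\|_\tau^2\le72\mu\bigl(J_\tau(u^k)-J_\tau(u^{k+1})\bigr)+74\|\chi\|_\tau^2.
\]
Taking expectations and summing proves the assertion.
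\end{proof}

If $\ell$ and $U_{\rm ad}$ are convex, the quadratic term in \eqref{eq:fixed} can be dropped. The relation is then the discrete Pontryagin condition with the switching function perturbed by $b^k$. For nonconvex costs it is the weaker fixed-point condition of the SQH update.

\section{Conclusions}

For state-transfer problems with low-rank end states, the fidelity and the switching function can be computed accurately from $O(r)$ vectors per step, even when the state and the adjoint are far from every matrix of that rank. The error is $O(r^{-2})$, and its constant is absolute for Hermitian jump operators. Uniformly in the dimension and the number of channels, no method based on matrix-vector products attains a higher order, and no deterministic one attains an order higher than one.

The estimates concern absolute errors, and the method still works with vectors of length $m$. They use the normalization $\Tr Q=1$, so they are not independent of the dimension for local observables. The lower bounds let the number of channels grow with the accuracy, and particular systems may admit faster convergence. It remains open whether an absolute constant is possible for every unital Lindblad equation. The analysis is theoretical, and no numerical experiments were carried out.

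\end{document}
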